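# Energy Trading between Microgrids with Limited Resale: Order-Tight Bounds on the Saving from Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy storage and trading let microgrids (MGs) replace macrogrid purchases by renewable energy. A trading scheme may forbid an MG to store purchased energy and sell it again. This paper determines what such a restriction can cost. We assume a constant macrogrid price, delay-intolerant loads and batteries with constant rate limits. The batteries' charging times differ by a factor of at most $\Lambda$, and so do their discharging times.

If each unit of energy may be stored at most $h$ times, then for fixed $h$ the worst-case fraction of the optimal saving that remains is $\Theta(\Lambda^{-1/h})$. The constants do not depend on the number of MGs or the horizon. The loss is unavoidable even with perfect foresight, and a randomized causal algorithm attains this order. Fixed conversion losses do not change it. For lossless batteries and $h=1$, the fraction is exactly $2/(1+\Lambda)$. We also give sharper bounds for batteries with equal charging and discharging limits. For i.i.d. inputs of known law, one resale recovers a constant fraction of the long-run saving.

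## I. Introduction

Renewable generation seldom matches the load of a microgrid (MG). Interconnected MGs can share their batteries, but these batteries are not alike. One may absorb a burst quickly and hold little, while another holds much and fills slowly. Using both well may require selling energy from one battery into the other and later selling it again. We call such a transfer a *resale*.

Qiao et al. [1] combine Lyapunov optimization with a double auction and state an $O(1/V)$ gap to the offline optimum, where $V$ is a control parameter. They assume that energy bought at auction cannot be stored or traded further. They also expect that, once charging efficiency is modeled, there will be little reason to buy for resale. Tuning $V$ cannot recover what this assumption excludes. How much is excluded, and how many resales are needed to recover it?

In this paper, we answer both questions for a constant macrogrid price, delay-intolerant loads and constant rate limits. Let $\Lambda$ bound the ratio between any two charging times, and between any two discharging times. Our main contributions are as follows:

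- For every fixed $h$, storing each unit at most $h$ times retains a fraction $\Theta(\Lambda^{-1/h})$ of the optimal saving in the worst case. We construct the bad instances and a randomized causal algorithm that matches them up to a factor depending only on $h$. The order is the same for any fixed positive efficiency.
- For lossless batteries without resale, the fraction is exactly $2/(1+\Lambda)$. If each battery also has equal charging and discharging limits, it is exactly $2/(1+\sqrt\Lambda)$. In that case $h=\Theta(\log\Lambda)$ is necessary and sufficient to retain half of the saving offline.
- For i.i.d. inputs, as assumed in [1], one resale can multiply the long-run saving by $\Omega(\Lambda)$. With lossless batteries and a known input law, further resales and perfect foresight together gain at most another factor of 16.

Section II reviews related works and Section III gives the model. Section IV presents the algorithm, the lower bound and the refinements. Section V evaluates the bounds and Section VI concludes.

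## II. Related Works

Lyapunov control of storage is studied in [2], and its use by cooperating MGs in [3]. Regret against a clairvoyant operator of one store is analyzed in [4], and the cost of causality for a collection of resources in [5]. Our question is different, because limiting resale also harms a clairvoyant operator.

The closest works concern heterogeneous stores, where resale is called *cross-charging*. Reference [6] gives an optimal causal policy for stores that only discharge. Zachary et al. [7] give an example in which cross-charging helps, and conditions under which it is unnecessary. Zachary [8] develops policies that cross-charge and observes that stores with equal capacity-to-power ratios and efficiencies act as one store. This is the case $\Lambda=1$. To our knowledge, no earlier work gives the worst-case trade-off between the number of transfers and the saving.

Several of our tools are known. Bounding a fleet by one pooled battery and operating it with fixed shares appears in [9]. The constant $(\sqrt\Lambda-1)/(\sqrt\Lambda+1)$ in Lemma 3 is Birkhoff's contraction coefficient [10]. Lemma 2 is the standard monotonicity of tandem lines [11]. Theorem 5 uses stationary policies and backpressure in the manner of [12].

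## III. System Model and Problem Formulation

### A. System Model

*1) Energy Generation and Purchase:* There are $n$ MGs and slots $t=1,\dots,T$. Surpluses and deficits within a slot are first traded against each other. Let $u(t)$ be total renewable generation minus total load, with positive and negative parts $u^+(t)$ and $u^-(t)$. Unused surplus is discarded. Any deficit not served from storage is bought from the macrogrid at a constant price.

*2) Energy Storage:* The battery of MG $i$ has capacity $B_i>0$ and per-slot charging and discharging limits $C_i,D_i>0$. It starts empty. As in [1], it cannot charge and discharge in the same slot. The fleet has *spread at most* $\Lambda\ge1$ if

$$\frac{\max_i B_i/C_i}{\min_i B_i/C_i}\le\Lambda,\qquad \frac{\max_i B_i/D_i}{\min_i B_i/D_i}\le\Lambda .$$

It is *symmetric* if $C_i=D_i$ for every $i$.

*3) Resale:* A *parcel* has a positive size, a sequence of batteries $i_1,\dots,i_L$ with consecutive ones distinct, and slots $t_0<\dots<t_L$. It enters $i_1$ from the surplus in slot $t_0$, passes from $i_s$ to $i_{s+1}$ in slot $t_s$, and is delivered in slot $t_L$. Its *depth* is $L$, so it undergoes $L-1$ resales.

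A *schedule* is a finite family of parcels such that, in every slot:

- at most $u^+(t)$ is taken and at most $u^-(t)$ is delivered;
- battery $i$ receives at most $C_i$ or releases at most $D_i$, but does not do both;
- battery $i$ holds at most $B_i$ at the end of the slot.

The *saving* of a schedule is the total size of its parcels. Its depth is their largest depth.

### B. Problem Formulation

*1) Saving Maximization Problems:* We compare two offline problems.

**P1:** maximize the saving over all schedules. Call the optimum $W$.

**P2:** maximize the saving over schedules of depth at most $h$. Call the optimum $W_h$.

Define

$$\rho_h(\Lambda)=\inf \frac{W_h}{W},$$

over all $n$, $T$, fleets of spread at most $\Lambda$, and inputs with $W>0$. Let $\rho_h^{\rm sym}(\Lambda)$ be the same infimum over symmetric fleets. An algorithm is *causal* if it acts in slot $t$ without seeing later inputs.

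*2) Discussion of the System Model:*

- In all our bad instances, generation and load can be taken never to occur in the same slot. The rule of [1] then permits only depth one, so our limits on the saving apply to it whatever the bids are. Charging from the macrogrid saves nothing at a constant price.
- Our positive results allow surplus to enter any MG's battery. They concern total cost, and we make no claim about truthful bidding.
- Batteries and lines are lossless except in Corollary 1.

## IV. Algorithm and Lower Bound

Parts A and B give the algorithm, and Part C gives the matching instances. Parts D, E and F treat depth one, symmetric fleets and i.i.d. inputs.

### A. Shortening the Route of a Parcel

Let $p=h$, except that $p=h+1$ if the fleet is symmetric and $h$ is odd. Put $m=\Lambda^{1/p}$, $a=\min_i B_i/C_i$ and $b=\min_i B_i/D_i$. Give each battery indices $\alpha,\beta\in\{0,\dots,p-1\}$ such that

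$$am^{\alpha}\le B_i/C_i\le am^{\alpha+1},\qquad bm^{\beta}\le B_i/D_i\le bm^{\beta+1}.$$

In a symmetric fleet take $\alpha=\beta$. Batteries with the same indices form a *cell*. There are $N\le 2h^2$ nonempty cells.

For a cell $g$ of total capacity $B_g$, define

$$C_g=\frac{B_g}{am^{\alpha}},\qquad D_g=\frac{B_g}{bm^{\beta}}. \tag{1}$$

In any slot its members together receive at most $C_g$ and release at most $D_g$. Conversely, if every flow is shared in proportion to capacity, the cell can act as one battery with parameters

$$(B_g,\ C_g/m,\ D_g/m). \tag{2}$$

Thus, after flows are divided by $m$, a factor $m$ of capacity is left over. We use it to shorten routes.

Fix a parcel with visits $1,\dots,L$. Write $B[s],C[s],D[s],\alpha[s]$ for the data of the cell of visit $s$. *Move* $s$ is the transfer in slot $t_s$, and its *width* is

$$w_0=C[1],\qquad w_s=\min\{D[s],C[s+1]\}\ \ (0<s<L),\qquad w_L=D[L].$$

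For moves $e<e'$, a cell $g$ *covers* $[e,e']$ if

$$C_g\ge w_e,\qquad D_g\ge w_{e'},\qquad mB_g\ge B[s]\quad(e<s\le e'). \tag{3}$$

A *cover* of an interval is a subdivision into consecutive intervals, each covered by one cell. The interval $[0,0]$ needs no cell.

**Lemma 1:** The interval $[0,L]$ has a cover by at most $h$ cells, with consecutive cells distinct.

**Proof.** We first prove two statements by induction.

- $(\mathrm A_j)$ If $r\ge1$ and $\alpha[x]<2j$ for all $x\le r$, there are a visit $v\le r$ and a move $e<v$ such that $mB[v]\ge\max_{x\le r}B[x]$, $w_e\le C[v]$, and $[0,e]$ has a cover by at most $j-1$ cells.
- $(\mathrm B_j)$ If $s$ is a visit and $\alpha[x]<2j$ for all $x<s$, there is a move $e<s$ such that $w_e\le C[s]$ and $[0,e]$ has a cover by at most $j$ cells.

When $s=1$, statement $(\mathrm B_j)$ holds with $e=0$. This proves $(\mathrm B_0)$.

*$(\mathrm B_{j-1})$ implies $(\mathrm A_j)$.* Let visit $P\le r$ attain $M=\max_{x\le r}B[x]$. Let $s$ be the first visit with $\alpha[s]\ge2j-2$ or $mB[s]\ge M$. Then $s\le P$, and $(\mathrm B_{j-1})$ gives a move $e<s$ with $w_e\le C[s]$. If $mB[s]\ge M$, take $v=s$. Otherwise (1) gives

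$$C[s]\le\frac{B[s]}{am^{2j-2}}<\frac{M}{am^{2j-1}}\le C[P],$$

and we take $v=P$.

*$(\mathrm A_j)$ implies $(\mathrm B_j)$.* For $s>1$, apply $(\mathrm A_j)$ with $r=s-1$ to obtain a visit $v$ and a move $e_1$. Let $e$ be the narrower of moves $v$ and $s-1$. Then $w_e\le D[v]$ and $w_e\le C[s]$. The cell of $v$ covers $[e_1,e]$, which completes the induction.

Reversing time, and exchanging $C$ with $D$ and $\alpha$ with $\beta$, gives mirror statements for the end of the route. Now let visit $P$ attain $M=\max_{x\le L}B[x]$.

**Case 1: $p=h=2k$.** Statement $(\mathrm A_k)$ with $r=P$ and its mirror give $e<v\le P\le v'\le e'$. The two outer intervals need at most $k-1$ cells each, and $mB[v],mB[v']\ge M$. If $v=v'$, its cell covers $[e,e']$. Otherwise let $e''$ be the narrower of moves $v$ and $v'-1$. The cells of $v$ and $v'$ cover $[e,e'']$ and $[e'',e']$.

**Case 2: $p=h=2k+1$.** Let $s$ be the first visit that equals $P$ or has $\alpha[s]=2k$. By (1), $C[s]\le C[P]$. Statement $(\mathrm B_k)$ and the mirror argument give $e<P\le e'$ with $w_e\le C[P]$ and $w_{e'}\le D[P]$. The outer intervals need at most $k$ cells each, and the cell of $P$ covers $[e,e']$.

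**Case 3: symmetric fleet, $p=2k$, $h=2k-1$.** Let $S$ consist of $P$ and all visits with $\alpha\ge2k-2$. Choose $v\in S$ with the largest $C[v]=D[v]$. Then $mB[v]\ge M$, since either $v=P$ or

$$B[v]\ge am^{2k-2}C[v]\ge am^{2k-2}C[P]\ge M/m.$$

Apply $(\mathrm B_{k-1})$ at the first visit of $S$ and its mirror at the last. The cell of $v$ covers the interval that remains.

Each case uses at most $h$ cells. Adjacent intervals covered by the same cell can be merged without violating (3). ∎

### B. Algorithm Analysis

Consider a chain of $l$ initially empty stages with capacities $b_1,\dots,b_l$. Link $0$ feeds the first stage, link $j$ leads out of stage $j$, and link $l$ delivers. Link $j$ carries at most $c_j(t)$ in slot $t$, and energy cannot leave a stage in the slot in which it arrives. Define cumulative flows by $F_j(0)=0$ and

$$F_j(t)=\min\{F_j(t-1)+c_j(t),\ F_{j-1}(t-1),\ F_{j+1}(t)+b_{j+1}\}. \tag{4}$$

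They are computed in the order $j=l,\dots,0$, omitting terms that do not exist.

**Lemma 2:** The causal rule (4) is feasible and delivers at least as much as any feasible flow on the chain.

**Proof.** Nondecreasing cumulative flows are feasible exactly when they are bounded by the three terms in (4). Use induction on $t$ and downward induction on $j$. Each term is at least $F_j(t-1)$, so $F_j$ is nondecreasing. Each term is also monotone in previously computed values, so $F_j(t)$ dominates every feasible cumulative flow. ∎

A *route* is a sequence of at most $h$ cells with consecutive cells distinct. Padding a route by repeating its last cell shows that there are at most $N^h$ routes. The algorithm has three steps.

1. Choose one route uniformly at random. Give each stage on cell $g$ capacity $B_g/h$ and rate limits $C_g/(hm)$ and $D_g/(hm)$.
2. In every slot, toss a fair coin for each cell. It decides whether the cell may only charge or only discharge.
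3. Run (4), with $c_j(t)$ the largest amount allowed by the rate limits, the coins and $u(t)$.

By (2), the algorithm is feasible and has depth at most $h$. It needs no statistics or forecasts.

**Theorem 1.** For every fleet of spread at most $\Lambda$ and every fixed input, the expected saving of the algorithm is at least

$$(8h^2)^{-(h+2)}\,\Lambda^{-1/h}\,W .$$

For a symmetric fleet and odd $h$, the factor $\Lambda^{-1/h}$ can be replaced by $\Lambda^{-1/(h+1)}$.

**Proof.** Take an optimal schedule for P1 and apply Lemma 1 to each parcel. If its cover has cells $g_1,\dots,g_l$ and division points $e_0<\dots<e_l$, assign it to that route. Let it cross link $j$ in slot $t_{e_j}$. Its first and last slots are unchanged.

Fix a route and a stage on cell $g$. By (3), a parcel held in this stage is, in the original schedule, held at the same time in a cell of capacity at most $mB_g$. So the stage holds at most $NmB_g$.

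A parcel entering the stage makes, in the same slot of the original schedule, a move of width at most $C_g$. It therefore enters a cell $g'$ with $C_{g'}\le C_g$ or leaves one with $D_{g'}\le C_g$. So the stage receives at most $2NC_g$ per slot. Likewise it releases at most $2ND_g$.

After all sizes are divided by $2Nhm$, the parcels of each route respect the limits in Step 1. Each parcel needs favorable results from at most $2h$ distinct coins, which has probability at least $4^{-h}$. The parcels allowed by the coins form a feasible flow on the chain, and by Lemma 2 the algorithm delivers at least as much. Averaging over routes gives an expected saving of at least

$$\frac{W}{2Nhm\,(4N)^h}\ge\frac{W}{(8h^2)^{h+2}\,m}.\qquad∎$$

### C. Lower Bound on the Loss

**Theorem 2.** For all $h\ge1$ and $\Lambda\ge1$,

$$\rho_h(\Lambda)\le(2h+6)\,\Lambda^{-1/h}.$$

For even $h$, the same bound holds for $\rho_h^{\rm sym}(\Lambda)$. Moreover, $\rho_h^{\rm sym}(\Lambda)\le4/9$ whenever $h\le\log_{100}\Lambda$.

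**Proof.** *The fleets.* Fix integers $m\ge2$ and $K\ge1$. The *even fleet* has

$$B_k=m^{k-1},\qquad C_k=D_k=m^{1-k},\qquad k=1,\dots,K.$$

Its spread is $m^{2K-2}$. To obtain the *odd fleet*, lower $D_K$ to $m^{-K}$ and add a battery with

$$B_{K+1}=m^{K-1},\qquad C_{K+1}=m^{-K},\qquad D_{K+1}=m^{1-K}.$$

Its spread is $m^{2K-1}$.

*The input.* A 1-block is a single slot with surplus 1. A $(k+1)$-block consists of $m$ periods of $m^{2k-1}$ slots. Each period starts with a $k$-block and is otherwise idle. Thus a $k$-block has $m^{2k-2}$ slots and surplus $m^{k-1}$.

The *first season* is one $K$-block. It is followed by $m^{2K-1}$ idle slots. The *last season* is the time reversal of the first, with deficits in place of surpluses.

*All surplus can be delivered.* In the first season, let $S_k$ start at zero, rise by $m^{1-k}$ in each slot of a $k$-block, and stay constant otherwise. Then $S_1$ is the cumulative surplus. Use the battery levels $x_k=S_k-S_{k+1}$ for $k<K$, and $x_K=S_K$.

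In each period of a $(k+1)$-block, $x_k$ rises at rate $m^{1-k}-m^{-k}$ to $B_k(1-1/m)$ and then falls to zero at rate $m^{-k}$. All limits hold, and battery $K$ ends the season full. Since every $S_k$ is nondecreasing, energy need only move toward higher indices.

In the odd fleet, empty battery $K$ into battery $K+1$ during the idle slots. Then reverse the first season, with $K+1$ in the role of $K$ in the odd fleet. Hence $W=m^{K-1}$. It is attained at depth at most $2K-1$ in the even fleet and $2K$ in the odd fleet.

*Short routes carry little.* Consider any schedule. A parcel *passes test* $k\in\{1,\dots,K\}$ if it is in battery $k$ at the end of the $k$-block in which it was taken. Nothing is delivered in the first season. So a parcel that fails either ends this block in a battery below $k$, or enters a battery above $k$ during the block. For one block, such parcels have total size at most

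$$\sum_{i<k}B_i+m^{2k-2}\sum_{j>k}C_j\le\frac{2m^{k-1}}{m-1}.$$

There are $m^{K-k}$ such blocks. Hence each test is failed by parcels of total size at most $2W/(m-1)$. Time reversal gives $K$ further tests for the last season with the same bound. In the odd fleet, batteries $K$ and $K+1$ exchange roles in these tests.

Tests passed in the same season belong to distinct visits, and at most one visit spans the idle slots. So a parcel of depth $L$ passes at most $L+1$ of the $2K$ tests. In the odd fleet, a parcel passing all tests changes battery during the idle slots, so its depth is at least $2K$.

Use the even fleet for $h=2K-2$ and the odd fleet for $h=2K-1$. The spread is $m^h$, and every parcel of depth at most $h$ fails some test. Therefore

$$\frac{W_h}{W}\le\frac{4K}{m-1}\le\frac{2h+4}{m-1}.$$

Let $x=\Lambda^{1/h}$. The claim is trivial if $x\le2h+6$. Otherwise $m=\lfloor x\rfloor$ gives a ratio of at most $(2h+4)/(x-2)\le(2h+6)/x$.

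For the last claim, use the even fleet with $m=10$ and $K=h+1$. Its spread is $100^h$. Every parcel of depth at most $h$ fails at least $K$ tests, so $KW_h\le4KW/9$. ∎

The tests are counted per season, so the same ratios hold when the input is repeated periodically.

**Corollary 1.** For fixed $h$,

$$\rho_h(\Lambda)=\Theta\big(\Lambda^{-1/h}\big),\qquad \rho_h^{\rm sym}(\Lambda)=\Theta\big(\Lambda^{-1/(2\lceil h/2\rceil)}\big).$$

These orders are unchanged if every move multiplies a parcel's size by a fixed efficiency $\eta\in(0,1]$.

**Proof.** The lossless case follows from Theorems 1 and 2 and from $W_h\le W_{h+1}$. With losses, carrying each parcel at its delivered size gives a feasible lossless schedule. Conversely, a lossless schedule of depth $d$ stays feasible under losses and keeps a fraction at least $\eta^{d+1}$. The algorithm has depth at most $h$, and the bad instances have optimal lossless schedules of depth at most $h+2$. So only constants depending on $h$ and $\eta$ change. ∎

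### D. Exact Cost of Forbidding Resale

Write $B,C,D$ for the sums of $B_i,C_i,D_i$, and define the shares $\sigma_i=\min\{B_i/B,\ C_i/C,\ D_i/D\}$.

**Lemma 3:** If the spread is at most $\Lambda$, then $\sum_i\sigma_i\ge2/(1+\Lambda)$. For a symmetric fleet, $\sum_i\sigma_i\ge2/(1+\sqrt\Lambda)$.

**Proof.** A set of batteries with a fraction $s$ of $B$ has at least a fraction

$$f(s)=\frac{s}{s+\Lambda(1-s)}$$

of $C$, and likewise of $D$. The function $f$ is convex. Partition the batteries according to which term attains $\sigma_i$. Let $s$ and $s'$ be the capacity fractions of the second and third parts, and put $q=(s+s')/2\le1/2$. Then

$$\sum_i\sigma_i\ge1-s-s'+f(s)+f(s')\ge1-\frac{2(\Lambda-1)q(1-q)}{q+\Lambda(1-q)}\ge1-\frac{\Lambda-1}{\Lambda+1}.$$

In a symmetric fleet we may take $s'=0$. For $0<s<1$, the Cauchy–Schwarz inequality gives

$$s-f(s)=\frac{\Lambda-1}{1/(1-s)+\Lambda/s}\le\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1},$$

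and $s-f(s)=0$ at the endpoints. This proves the second bound. ∎

**Theorem 3.** For every $\Lambda\ge1$,

$$\rho_1(\Lambda)=\frac2{1+\Lambda},\qquad \rho_1^{\rm sym}(\Lambda)=\frac2{1+\sqrt\Lambda}.$$

A deterministic causal algorithm guarantees these fractions.

**Proof.** Simulate one battery with parameters $(B,C,D)$ by rule (4). The total stored energy of any schedule is feasible for this battery, so by Lemma 2 it delivers at least $W$. Let battery $i$ copy a fraction $\sigma_i$ of each of its actions. This is feasible and has depth one, and Lemma 3 gives the guarantees.

For tightness in general, take two batteries with parameters $(\Lambda,\Lambda,1)$ and $(\Lambda,1,\Lambda)$. A single surplus of $1+\Lambda$ is followed by $\lceil\Lambda\rceil$ idle slots and a single deficit of $1+\Lambda$. Moving $\Lambda-1$ from the first battery to the second serves the whole deficit. At depth one, each battery delivers at most 1.

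For symmetric fleets, take a rational $s\in[1,\sqrt\Lambda]$ and a positive integer $M$ with $sM$ integral. Use batteries $(sM,s,s)$ and $(s^2M,1,1)$, whose spread is $s^2$. The first season has $sM$ slots of surplus $1+s$, each followed by $\lceil s\rceil$ idle slots. The last season is its reversal with deficits.

Charge both batteries at full rate in every surplus slot. After each of the first $sM-M$ such slots, empty the first battery into the second. Both batteries end full, and reversing the process gives $W=sM(1+s)$. At depth one, the first battery carries at most its capacity $sM$, and the second at most its direct intake $sM$. The ratio is at most $2/(1+s)$. Let $s\to\sqrt\Lambda$. ∎

### E. Symmetric Fleets with Many Resales

The constant in Theorem 1 decreases with $h$. For symmetric fleets, an offline construction avoids this.

**Lemma 4:** Consider $k$ symmetric batteries and feasible level trajectories that start and end empty. Their total stored energy can be realized by a schedule of depth at most $2k-1$.

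**Proof.** Sort the batteries by increasing $\tau_i=B_i/C_i$. Write $z_i=x_i/C_i\in[0,\tau_i]$ and $v_i(t)=z_i(t)-z_i(t-1)\in[-1,1]$. Among feasible trajectories with the given total, minimize $\sum_{i,t}C_iv_i(t)^2$.

Let $t<t'$ and $i\ne j$. Suppose that either

- (a) $v_i(t)>v_j(t)$ and $v_i(t')<v_j(t')$, or
- (b) $v_i(t)>v_i(t')$ and $v_j(t)<v_j(t')$.

Then at some time in $[t,t')$, battery $i$ is empty or battery $j$ is full. Otherwise we could shift a small amount $\epsilon$ from $i$ to $j$ throughout $[t,t')$. The strict inequalities keep the rates feasible, and the objective decreases to first order by $2\epsilon\,[v_i(t)-v_i(t')-v_j(t)+v_j(t')]>0$.

Now fix $i<j$, and put $g=z_j-z_i$ and $\delta=\tau_j-\tau_i$. We have $g\le\delta$. If not, take a maximal interval on which $g$ equals its maximum. Since $g(0)=g(T)=0$, case (a) applies with $i$ and $j$ exchanged. So $j$ is empty or $i$ is full somewhere in this interval, and either gives $g\le\delta$. In particular, $g=\delta$ whenever $j$ is full.

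We claim that if $i$ is nonempty throughout $[t,t')$, then

$$v_i(t)>v_i(t')\quad\Longrightarrow\quad v_j(t)\ge v_j(t'). \tag{5}$$

First, within slots $t,\dots,t'$, a decrease of $g$ is never followed by an increase. Between a closest such pair, $g<\delta$, so $j$ is not full, which contradicts (a). Now suppose (5) fails. By (b), $j$ is full at some time in $[t,t')$, and there $g=\delta$. Hence $g$ cannot decrease in slot $t$ or increase in slot $t'$. This gives $v_j(t)\ge v_i(t)>v_i(t')\ge v_j(t')$, a contradiction.

Finally, route each slot's energy along a line with points $0,1,\dots,k$. Surplus and load sit at point 0. Battery $i$ is attached to point $i$ by an arc carrying its net charge or discharge. The signed flow from point $i$ to point $i+1$ is $\sum_{j>i}C_jv_j(t)$. Decompose the resulting acyclic flow over time into parcels.

Suppose a parcel enters battery $i$ from a higher index in slot $t$, and next leaves for a higher index in slot $t'$. Then $v_i(t)>0>v_i(t')$, and the signed flow is negative at $t$ and positive at $t'$. This contradicts (5). So each parcel's indices first increase and then decrease, and its depth is at most $2k-1$. ∎

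**Theorem 4.** For all $k\ge1$ and $\Lambda\ge1$,

$$\rho^{\rm sym}_{2k-1}(\Lambda)\ge\frac{2}{1+\Lambda^{1/(2k)}}.$$

**Proof.** Divide the fleet into at most $k$ groups of spread at most $\Lambda^{1/k}$, and pool each group into one battery. The group totals of an optimal schedule are feasible for the pooled batteries. Lemma 4 realizes the saving $W$ on them at depth at most $2k-1$.

Scale this schedule by $2/(1+\Lambda^{1/(2k)})$. Split each visit to a group among its members in proportion to their shares $\sigma_i$ within the group. By Lemma 3, every limit is respected. ∎

For $\Lambda>1$, depth $2\lceil\log_9\Lambda\rceil-1$ therefore retains half of the saving of a symmetric fleet. By Theorem 2, depth at most $\log_{100}\Lambda$ may not.

### F. Independent Inputs

The inputs in Theorem 2 vary on many time scales. For i.i.d. inputs, only the first resale affects the order of the long-run saving.

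**Theorem 5.** Let $u(t)$ be i.i.d. with a known law.

1. For every fleet and horizon, a randomized causal algorithm of depth at most two has expected saving at least $\mathbb EW/16-\sum_iB_i$.
2. For every $\Lambda\ge1$, there are a law and two batteries of spread $\Lambda$ such that $\mathbb EW_1\le T/\Lambda^2$, while a causal algorithm of depth two has expected saving at least $T/(32\Lambda)-2$.

**Proof.** 1) Fix a measurable choice of optimal schedule. Let $\phi_i(u)$ be the expected surplus entering battery $i$ in slot $t$ given $u(t)=u$, averaged over $t$. Define $\psi_i(u)$ in the same way for deliveries. Put $f_i=\mathbb E\phi_i$, $g_i=\mathbb E\psi_i$ and $w=\mathbb EW/T$, which we may assume positive. Every parcel enters and leaves each battery that it visits, so

$$\begin{gathered}\phi_i,\,g_i\le\min\{B_i,C_i\},\qquad \psi_i,\,f_i\le\min\{B_i,D_i\},\\ \textstyle\sum_i\phi_i\le u^+,\qquad\sum_i\psi_i\le u^-,\qquad\sum_if_i=\sum_ig_i=w.\end{gathered}\tag{6}$$

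Split each battery into two equal halves, an inlet and an outlet. Let $y_i$ and $z_i$ be their fill fractions at the start of a slot. In that slot:

- inlet $i$ takes $(1-y_i)\phi_i(u(t))/2$ from the surplus;
- inlet $i$ sends $f_ig_j(y_i-z_j)^+/(2w)$ to outlet $j$;
- outlet $j$ delivers $z_j\psi_j(u(t))/2$.

A fair coin for each battery allows it only to charge or only to discharge, and forbidden flows are cancelled. Transfers with $i=j$ are bookkeeping and are never cancelled. By (6), all limits hold.

The fill fractions are independent of the current input and coins. So the expected intake $I_t$, transfer $X_t$ and delivery $O_t$ satisfy

$$4I_t=\sum_if_i(1-\mathbb Ey_i),\qquad 8X_t\ge\sum_if_i\mathbb Ey_i-\sum_jg_j\mathbb Ez_j,\qquad 4O_t=\sum_jg_j\mathbb Ez_j .$$

Adding gives $4I_t+8X_t+4O_t\ge w$. Total intake and total transfer each exceed total delivery by at most $\sum_iB_i$. Summing over $t$ proves the claim.

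2) Use batteries $(1,1,1/\Lambda)$ and $(1,1/\Lambda,1)$. Let $u(t)$ equal $1$ and $-1$ with probability $1/(2\Lambda)$ each, and 0 otherwise. At depth one, the first battery delivers at most $1/\Lambda$ per deficit slot, and the second takes at most $1/\Lambda$ per surplus slot. Hence $\mathbb EW_1\le T/\Lambda^2$.

The choice $\phi_1=u^+$, $\psi_2=u^-$, $\phi_2=\psi_1=0$ satisfies (6) with $w=1/(2\Lambda)$. The algorithm of part 1 then gives the stated saving. ∎

As in Corollary 1, a fixed efficiency changes these savings only by constant factors. So resale can have unbounded relative value even with losses and under the i.i.d. assumption of [1].

## V. Numerical Results

Table I evaluates the formulas of Theorems 3 and 4. No simulation is involved.

**TABLE I. Worst-case fraction of the optimal saving, lossless batteries**

| $\Lambda$ | General, $h=1$ | Symmetric, $h=1$ | Symmetric, $h=3$ | Symmetric, $h=5$ |
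|---|---|---|---|---|
| $4$ | $2/5$ | $2/3$ | $\ge0.828$ | $\ge0.884$ |
| $100$ | $2/101$ | $2/11$ | $\ge0.480$ | $\ge0.634$ |
| $10^4$ | $2/10001$ | $2/101$ | $\ge0.181$ | $\ge0.354$ |

Even among symmetric batteries with durations between one and four hours, forbidding resale can lose a third of the saving.

## VI. Conclusion

This paper measures the cost of limiting resale between MGs with a constant macrogrid price, delay-intolerant loads and constant battery limits. For fixed $h$, storing each unit at most $h$ times retains a worst-case fraction $\Theta(\Lambda^{-1/h})$ of the saving, and a randomized causal algorithm attains this order. Without resale the lossless fraction is known exactly. For i.i.d. inputs of known law, one resale is enough up to a constant factor in the long run.

The constants in Theorems 1 and 2 are far apart as $h$ grows. In particular, we have not shown that depth $O(\log\Lambda)$ retains a constant fraction for asymmetric fleets. That question, and the design of a truthful auction that supports resale, are left for future work.
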